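# A SHORT PROOF OF THE LECAM–SCHWARTZ CONDITION FOR THE EXISTENCE OF CONSISTENT ESTIMATES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X_1,X_2,\dots$ be independent observations in a measurable space $(\mathfrak X,\mathfrak A)$, whose common law $P$ belongs to a given nonempty set $\mathfrak D$. Write $K$ for the cube $[0,1]^{\mathbb N}$, with the distance

$$\rho(\theta,\theta')=\sum_{i\ge1}2^{-i}\,|\theta_i-\theta_i'|\le 1. \tag{1}$$

The quantity to be estimated is $\varphi(P)$, where $\varphi$ maps $\mathfrak D$ into a subset $\Theta$ of $K$. No regularity is required of $\mathfrak X$, $\mathfrak D$, $\Theta$ or $\varphi$.

An *estimate* based on $n$ observations is a measurable map $T_n$ from $(\mathfrak X^n,\mathfrak A^n)$ to $\Theta$ with its Borel sets. Given any family $\mathfrak F$ of subsets of $\mathfrak D$, call $\varphi$ *$\mathfrak F$-consistently estimable* if there are estimates $T_n$ such that, for each $\epsilon>0$, the probability $P^n\{\rho[T_n,\varphi(P)]>\epsilon\}$ tends to zero uniformly on each $F\in\mathfrak F$. A random variable $R$ with values in $[0,1]$ satisfies $\epsilon\Pr(R>\epsilon)\le ER\le\epsilon+\Pr(R>\epsilon)$, so the requirement is equivalent to

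$$\sup_{P\in F}E_P\,\rho[T_n,\varphi(P)]\to0\qquad\text{for each }F\in\mathfrak F. \tag{2}$$

LeCam and Schwartz [1, Theorem 1] characterized these functions as limits of uniformly continuous ones. This note gives a shorter proof of their theorem in its full generality.

The idea is to take for estimate a value $\varphi(Q)$ of the function itself. The law $Q$ is chosen to make small the sum of two terms: its misfit to the data, and the error committed at $Q$ by a uniformly continuous approximation of $\varphi$. The analysis then needs only the triangle inequality and the variance of a sample mean.

**2. The characterization and its proof.** For a bounded measurable function $f=(f_1,\dots,f_d)$ from $\mathfrak X^m$ to $\mathbb R^d$, put $Pf=\int f\,dP^m$ and

$$W(f)=\{(P,Q)\in\mathfrak D\times\mathfrak D:\ |Pf_j-Qf_j|<1\text{ for }j=1,\dots,d\}.$$

As $m$, $d$ and $f$ vary, these sets form a base of the uniform structure $\mathcal U$ of [1] on $\mathfrak D$. (The intersection of two of them is again one of them, as is seen by adding dummy variables.) Thus $\psi:\mathfrak D\to K$ is *$\mathcal U$-uniformly continuous* when, for each $\epsilon>0$, there is an $f$ such that $\rho[\psi(P),\psi(Q)]\le\epsilon$ on $W(f)$. The Euclidean norm of $y\in\mathbb R^d$ will be written $|y|$.

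THEOREM 1 (LeCam and Schwartz). *The following are equivalent:*

(a) *$\varphi$ is $\mathfrak F$-consistently estimable.*

(b) *Some sequence of $\mathcal U$-uniformly continuous maps $\varphi_k:\mathfrak D\to K$ tends to $\varphi$ uniformly on each member of $\mathfrak F$.*

PROOF. Assume (a), and define $\varphi_n(P)=E_PT_n\in K$ coordinate by coordinate. By (1),

$$\rho[\varphi_n(P),\varphi(P)]\le E_P\,\rho[T_n,\varphi(P)],$$

so (2) gives the convergence in (b). Given $\epsilon>0$, take $d$ with $2^{-d}\le\epsilon$, and let $f$ consist of the first $d$ coordinates of $T_n$, divided by $\epsilon$. Then $\rho[\varphi_n(P),\varphi_n(Q)]\le2\epsilon$ on $W(f)$. Hence $\varphi_n$ is uniformly continuous.

Now assume (b). Fix $k$, and choose $f:\mathfrak X^m\to\mathbb R^d$ such that $\rho[\varphi_k(P),\varphi_k(Q)]\le1/k$ on $W(f)$. Let $g$ have the coordinates $g_j=\lfloor 2f_j\rfloor$. Then $g$ takes finitely many values, and

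$$\rho[\varphi_k(P),\varphi_k(Q)]\le|Pg-Qg|+1/k\qquad\text{for all }P,Q\in\mathfrak D. \tag{3}$$

Indeed, this follows from $\rho\le1$ if $|Pg-Qg|\ge1$. Otherwise $0\le 2f_j-g_j<1$ gives $2|Pf_j-Qf_j|\le|Pg_j-Qg_j|+1<2$, so that $(P,Q)\in W(f)$.

For $Q\in\mathfrak D$ and $y\in\mathbb R^d$ define the cost

$$c(Q,y)=\rho[\varphi_k(Q),\varphi(Q)]+|Qg-y|, \tag{4}$$

and let $Q_y\in\mathfrak D$ minimize $c(\cdot,y)$ to within $1/k$. By (3) and the triangle inequality, every $P\in\mathfrak D$ satisfies

$$\rho[\varphi(Q_y),\varphi(P)]\le c(Q_y,y)+c(P,y)+1/k\le2\,c(P,y)+2/k. \tag{5}$$

Let $Y$ be the average of $g$ over $s$ disjoint blocks of $m$ observations, where $s>k^2\max|g|^2$. The blocks are independent, so $E_P|Y-Pg|^2\le\max|g|^2/s$, and therefore $E_P|Y-Pg|\le1/k$. Put $S_k=\varphi(Q_Y)$. It takes its values in $\Theta$, and it is measurable because $Y$ is measurable and has finite range. Setting $y=Y$ in (5) and taking expectations gives

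$$E_P\,\rho[S_k,\varphi(P)]\le2\,\rho[\varphi_k(P),\varphi(P)]+4/k\qquad\text{for all }P\in\mathfrak D. \tag{6}$$

Finally, choose $n_1<n_2<\cdots$ such that $S_k$ depends only on the first $n_k$ observations. Let $T_n=S_k$ for $n_k\le n<n_{k+1}$, and let $T_n$ be a fixed point of $\varphi(\mathfrak D)$ for $n<n_1$. Then (6) and (b) give (2). ∎

REMARK 1. The proof that (b) implies (a) uses nothing about $K$ except that $\rho$ is a distance bounded by 1. Since any distance can be truncated at 1, this implication holds with an arbitrary metric space, separable or not, in place of $K$. Each estimate obtained takes finitely many values, all in $\varphi(\mathfrak D)$.

REMARK 2. For the same implication, it is enough that $\varphi_k$ be defined and uniformly continuous on a nonempty subset $\mathfrak D_k$ of $\mathfrak D$, provided that each $F\in\mathfrak F$ lies in $\mathfrak D_k$ for all large $k$ and that $\varphi_k\to\varphi$ uniformly on $F$. One minimizes (4) over $\mathfrak D_k$ and obtains (6) for $P\in\mathfrak D_k$. This contains Remark 1 of [1], which is proved there by compactifying $\mathfrak D$ and extending the $\varphi_k$.

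**3. Relation between the two constructions.** The sufficiency proof in [1] has three stages.

1. The precompactness of $\mathcal U$ supplies a finite net in $\mathfrak D$ (formula (8) of that paper).
2. A minimum distance estimate $\hat P$ is selected from the net and shown to be close to $P$ outside an exceptional event (formulas (9)–(14)).
3. The value of the approximating function at $\hat P$, which may fall outside $\Theta$, is moved into $\Theta$ by a second minimization, with a second error analysis (formulas (15)–(18)).

The cost (4) and the deterministic inequality (5) replace all three. No net is needed, because the statistic $Y$ already has finite range. There is no exceptional event, because (3) holds for all pairs of laws. Nothing has to be moved into $\Theta$, because the estimate is a value of $\varphi$. No compactness, approximation or extension theorem is used in their place.

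Two examples, on which the proof does not depend, explain the form of (4) and (6). In both, $[0,1]$ is identified with the diagonal of $K$, where $\rho$ is the ordinary distance, and $\Theta=\{0,1\}$.

*The first term of (4) cannot be omitted.* Let $\mathfrak D$ consist of the Bernoulli laws, indexed by $p\in[0,1]$, and let $\varphi$ be the indicator of an irrational point $p_0$. It is the pointwise limit of $\varphi_k(p)=\max(0,1-k|p-p_0|)$. Inequality (3) holds with $g(x)=kx$, for which $Y=k\bar X$, where $\bar X$ is the sample mean. The second term of (4) alone is minimized at the rational number $\bar X$, so the resulting estimate would always be $0$, even under $p_0$. With $t=k|\bar X-p_0|$, the full cost equals $t$ at $p_0$ and is at least $1-t$ elsewhere. Its minimum is therefore at $p_0$ whenever $|\bar X-p_0|<1/(2k)$.

*The factor 2 in (6) cannot be lowered.* The derivation of (6) shows that, for any uniformly continuous $\psi$ and any $\epsilon>0$, some estimate has risk at most $2\rho[\psi(P),\varphi(P)]+\epsilon$ throughout $\mathfrak D$. Let $\mathfrak D$ consist of the point masses $\delta_x$ on the Borel sets of $[0,1]$. Let $\varphi(\delta_x)=1_H(x)$, where $H$ is not a Borel set, and let $\psi\equiv\frac12$. For any estimate $S$, the function $x\mapsto S(x,\dots,x)$ is Borel, so it differs from $1_H$ at some $x$. At that $\delta_x$ the risk is $1$, which is twice the error of $\psi$.

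**4. Historical note.** Theorem 1 is due to LeCam and Schwartz [1], who record earlier results of Hodges and of Stein. The proof of necessity given above is theirs. So are the use of disjoint blocks and the device of letting $k$ grow slowly with $n$.

Jílovec [2] later gave a characterization in which the estimated function need not be bounded. Yatracos [3] related uniformly consistent estimation to uniform continuity and total boundedness for $L_1$-separable families. For the corresponding questions about tests, see Ermakov [4], Kleijn [5, Chapter 9], and Boeken, Skapinakis, Genin and Mooij [6]. I know of no earlier proof of the full theorem that is simpler than the original one, and for that reason Section 3 makes its comparison with [1]. I have not been able to examine the proofs in [2], [3] and [5].

The ingredients of the present argument have precedents. Minimum distance estimation goes back to Wolfowitz [7], and comparing a near minimizer with the true law by the triangle inequality is the usual way to analyze it, as in Yatracos [8]. The infimum of a function plus a distance is the formula behind McShane's extension theorem [9]. Donoho [10] minimizes a functional over a neighborhood of the empirical distribution, and (4) can be read as a penalized form of that procedure. Passing to functions with finitely many values is a standard step in the theory of tests; see [4, Section 2.2]. The contribution of this note is to use the approximation error $\rho[\varphi_k(Q),\varphi(Q)]$ as the penalty, which reduces the sufficiency proof to (5).
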